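\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\Rs}{\mathsf{R}_{\mathrm{stat}}}
\newcommand{\Rc}{\mathsf{R}_{\mathrm{comp}}}
\newcommand{\Rl}{\mathsf{R}_{\mathrm{lin}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Shallow ReLU$^s$ Networks in High-Dimensional $L^p$-Type Spaces:\\
Sharp Learning Rates and a Computational Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
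\maketitle

\begin{abstract}
The $L^p$-type spaces of shallow ReLU$^s$ networks run from a reproducing kernel Hilbert space at $p=2$ to the Barron space at $p=1$. We determine how the difficulty of learning changes along this scale, for inputs uniform on the sphere in $\R^d$ and sample sizes $n$ polynomial in $d$. The change takes place in the window $p-1=d^{-\gamma}$, $0\le\gamma<1$. We compute the minimax risk over the unit ball up to a logarithm, and the risk of the best linear estimator up to a constant. We also give a polynomial-time estimator that does not depend on $p$. For ReLU, its risk matches a lower bound for low-degree estimators up to a factor $d^{o(1)}$, at every $\gamma$ and every sample size. Up to fixed powers of $d$, the three rates are
\[
n^{-\frac12},\qquad n^{-\frac{1-\gamma}{2-\gamma}},\qquad
n^{-\min\{\frac12,\frac{2-2\gamma}{3-2\gamma}\}}.
\]
A gap between statistics and computation therefore opens at $p=1+d^{-1/2}$. Under the tensor PCA conjecture, a gap beyond this point holds for all polynomial-time estimators. Finally, $L^p$-type regularization learns the degree-$k$ component of a ridge function at sample size $d^{k-\gamma(k-1)}$. For fixed $p>1$ it has the same limiting error as kernel regression on every bounded target.
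\end{abstract}

\section{Introduction}\label{sec:intro}

Two infinite-width models dominate the theory of shallow networks. Regression in a reproducing kernel Hilbert space (RKHS) is easy to compute, but in dimension $d$ it needs about $d^k$ samples to learn a polynomial of degree $k$, even one that depends on a single direction \citep{GMMM}. Regression in the Barron space adapts to such directions \citep{Bach}, but its optimization problem is computationally hard \citep{Bach,CMM}.

The $L^p$-type spaces were introduced to interpolate between these models \citep{CMM,CLW}. Let $\sigma_s(t)=t^s\mathbf 1_{t>0}$ with $s\in\mathbb N_0$, and let $\tau$ be the uniform probability measure on $\mathbb S^{d-1}$. The space $\F_p$ consists of the functions
\[
f(x)=\int_{\mathbb S^{d-1}}a(\theta)\,\sigma_s(\theta\cdot x)\,\mathrm d\tau(\theta),\qquad a\in L^p(\tau).
\]
It is an RKHS for $p=2$, and the unit ball for $p=1$ is dense in the Barron (variation) ball. \citet{LLS} study this scale in order to understand the passage from one model to the other. Their analysis keeps $d$ fixed, and they leave the dependence on the dimension open. With $d$ fixed, however, the minimax exponent cannot distinguish the spaces. Up to a parity restriction $\F_2$ is a Sobolev space, and its exponent already equals that of the Barron space. The underlying question is a high-dimensional one: \emph{at which $p$ do kernel methods stop being optimal, and how far toward the Barron space can the optimal rate be attained in polynomial time?}

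We answer both parts. The relevant parameter is the size of the conjugate exponent relative to the dimension,
\[
q=\frac{p}{p-1}=d^{\gamma+o(1)}.
\]
Every fixed $p>1$ has $\gamma=0$ and behaves like the RKHS. Linear methods lose the optimal exponent as soon as $\gamma>0$. A semidefinite program keeps it up to $\gamma=1/2$, and beyond that value there is a computational obstruction. Table~\ref{tab:rates} summarizes the exponents. Section~\ref{sec:gen} gives the risks themselves, including their dependence on $d$.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lccc}
\hline
& All estimators & Polynomial time & Linear\\
\hline
$\gamma=0$ (includes every fixed $p>1$) & $\frac12$ & $\frac12$ & $\frac12$\\
$0<\gamma\le\frac12$ & $\frac12$ & $\frac12$ & $\frac{1-\gamma}{2-\gamma}$\\
$\frac12<\gamma<1$ & $\frac12$ & $\frac{2-2\gamma}{3-2\gamma}$ & $\frac{1-\gamma}{2-\gamma}$\\
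\hline
\end{tabular}
\caption{The exponent $\beta$ in the squared error $n^{-\beta}$ over the unit ball of $\F_p$, up to powers of $d$ that depend only on $s$. The middle column is attained in polynomial time. In its last row, the matching lower bound is proved for low-degree estimators.}
\label{tab:rates}
\end{table}

\subsection{Related Work}

We begin with the $L^p$-type spaces, and then turn to high-dimensional regression and computational lower bounds.

\citet{CMM} showed that minimum-norm interpolation in $\F_p$ is tractable for each fixed $p>1$, and that learning with the $\F_1$ norm is NP-hard under randomized reductions. Their algorithm uses polynomially many random features, with a degree that grows as $p\downarrow1$. \citet{CLW} proved random-feature approximation bounds of order $m^{-1/q}$, up to logarithms, and associated learning bounds. Neither result provides a polynomial-time method when $q$ is a power of $d$. In fixed dimension, \citet{LLS} obtained approximation rates for $1\le p<2$ from projection estimates for spherical harmonics, and \citet{HT} compared Radon-domain versions of these spaces with Sobolev spaces. For $p=1$, \citet{Bach} and \citet{LDC} proved generalization bounds with mild dependence on $d$.

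For $p=2$, \citet{GMMM} proved that kernel regression with $d^k\ll n\ll d^{k+1}$ samples learns exactly the components of degree at most $k$. Corollary~\ref{cor:stair} extends this law along the scale.

Low-degree polynomials are a standard model of efficient inference \citep{KWB,SW}. The threshold $d^{k/2}$ for a single direction hidden in degree $k$ is known for tensor PCA \citep{MR,HSS} and for single-index models \citep{DPLB,JKMS}. We use the same moment method, together with the unfolding idea of \citet{MR}. The new difficulty is that a ball of $\F_p$ contains much more than ridge functions, and an estimator must handle all of it. Our description of the ball rests on the moment estimates for Gaussian chaos of \citet{Latala}, in the form given by \citet{AW}.

\subsection{Contributions}

\begin{itemize}
\item We identify the unit ball of $\F_p$ in high dimension, up to constants and a small remainder. It is the convex hull of \emph{products of polynomials}, and each factor of a product lowers its norm by $\sqrt q$ (Theorem~\ref{thm:structure}).
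\item We determine the minimax risk and the linear minimax risk for every $\gamma<1$ and every polynomial sample size. We give one polynomial-time estimator for all $p$, and a low-degree lower bound that matches it up to $d^{o(1)}$ for ReLU and up to $d^{1/4+o(1)}$ for every $s$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item We locate the computational threshold at $\gamma=1/2$ (Corollary~\ref{cor:phase}). A reduction from tensor PCA gives the same threshold for arbitrary polynomial-time estimators (Theorem~\ref{thm:pca}).
\item We characterize the performance of $\F_p$-regularized least squares on individual targets, over its whole regularization path. No fixed $p>1$ gives adaptivity to ridge functions (Theorem~\ref{thm:path} and Corollary~\ref{cor:stair}).
\end{itemize}

Section~\ref{sec:prelim} sets up the spaces and the regression model. Sections~\ref{sec:approx} and~\ref{sec:gen} state the approximation and generalization results, and Section~\ref{sec:conc} lists open problems. Appendix~\ref{app:symbols} is a table of symbols. The proofs are in Appendices~\ref{app:approx} and~\ref{app:gen}.

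\section{Preliminaries}\label{sec:prelim}

\subsection{Function Spaces}

\paragraph{$L^p$-type spaces} All functions are defined on $\mathbb S^{d-1}$. We write $\|\cdot\|_r$ for the $L^r$ norm, and $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(\tau)$. Put
\[
Ta(x)=\int a(\theta)\sigma_s(\theta\cdot x)\,\mathrm d\tau(\theta),\qquad
\|f\|_{\F_p}=\inf\{\|a\|_p:Ta=f\}.
\]
This is the spherical $L^p$-type space of \citet{LLS}, with their $d$ replaced by $d-1$. For $1<p\le2$, its unit ball $\B_p$ is the image of a weakly compact set. The balls grow as $p$ decreases, and $|f|\le1$ for $f\in\B_p$.

\paragraph{Spherical harmonics} We use the standard facts in \citet{DX}. Let $\Y_k$ be the space of harmonics of degree $k$, with dimension $N_k\sim d^k/k!$ and orthogonal projection $\Pi_k$. Write $\Pi_{\le L}=\sum_{k\le L}\Pi_k$ and $\Pi_{>L}=\mathrm{Id}-\Pi_{\le L}$. Let $P_k$ be the Gegenbauer polynomial with $P_k(1)=1$. The zonal harmonic $Z_{k,w}(x)=\sqrt{N_k}P_k(w\cdot x)$ satisfies
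\begin{equation}\label{eq:zonal}
\ip{h}{Z_{k,w}}=h(w)/\sqrt{N_k}\quad(h\in\Y_k),\qquad
\ip{Z_{k,w}}{Z_{k,w'}}=P_k(w\cdot w').
\end{equation}
By the Funk--Hecke formula, $T$ acts on $\Y_k$ as a scalar $\mu_k$. The part of $\sigma_s$ with the parity of $s$ is $t^s/2$. Hence $\mu_k$ vanishes unless $k$ belongs to the set of \emph{active degrees}
\[
\I=\{k\in\mathbb N_0:\ k\le s\ \text{ or }\ k-s\text{ is odd}\}.
\]

\paragraph{Products} Let $G$ be a standard Gaussian vector in $\R^d$, and put $\nu_k=(\E|G|^{2k}/k!)^{1/2}\sim\sqrt{N_k}$. Each $h\in\Y_k$ has the form $h(x)=\nu_k\ip{A_h}{x^{\otimes k}}$ for a unique symmetric traceless tensor $A_h$. The map $h\mapsto A_h$ is an isometry for the Frobenius norm. For $1\le r\le k$, a \emph{$(k,r)$-product} is a harmonic
\[
g=\nu_k\,\Pi_k\prod_{j=1}^r\ip{v_j}{x^{\otimes k_j}},
\]
where $k_1,\dots,k_r\ge1$ sum to $k$ and each $v_j\in(\R^d)^{\otimes k_j}$ has unit Frobenius norm. The tensor $A_g$ is the orthogonal projection of $v_1\otimes\dots\otimes v_r$ onto the symmetric traceless tensors. Therefore
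\begin{equation}\label{eq:product}
\|g\|\le1,\qquad \ip hg=\ip{A_h}{v_1\otimes\dots\otimes v_r}\quad(h\in\Y_k).
\end{equation}
Every unit vector of $\Y_k$ is a $(k,1)$-product, and $(\sqrt{N_k}/\nu_k)Z_{k,w}$ is a $(k,k)$-product. The $(0,0)$-products are the constants $\pm1$. A pair $(k,r)$ is \emph{admissible} if $k\in\I$ and $1\le r\le k$, or if $k=r=0$.

\subsection{Background: Generalization Analysis}

We observe $n$ independent copies $(x_i,y_i)$ of $(X,Y)\sim\rho$ and estimate $f_\rho(x)=\E[Y\mid X=x]$. The following assumptions are in force throughout Section~\ref{sec:gen}.

\begin{assumption}[Scaling]\label{as:scale}
The numbers $s\in\mathbb N_0$, $\kappa>0$ and $0\le\gamma<1$ are fixed. As $d\to\infty$, we have $n=\lceil d^\kappa\rceil$ and $2\le q=d^{\gamma+o(1)}$.
\end{assumption}

\begin{assumption}[Sampling and noise]\label{as:data}
$X\sim\tau$ and $\E[e^{Y^2/8}\mid X]\le2$.
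\end{assumption}

Assumption~\ref{as:data} covers labels in $[-1,1]$, and it covers standard Gaussian noise added to a function in $\B_p$. The \emph{risk} of an estimator is
\[
\risk(\hat f)=\sup\big\{\E\|\hat f-f_\rho\|^2:\ \rho\text{ satisfies Assumption~\ref{as:data}},\ f_\rho\in\B_p\big\}.
\]
An estimator has \emph{degree $D$} if it is a polynomial of degree at most $D$ in $y_1,\dots,y_n$. Its coefficients lie in $L^2(\tau)$ and may depend on the inputs in any measurable way. Estimators of degree one are called \emph{linear}. They include ridge regression with any kernel or features chosen without the labels.

An estimator runs in \emph{polynomial time} if it can be computed, and evaluated at a point, in time polynomial in $n$ and $d$. Algorithms may use real arithmetic and Gaussian random numbers.

All statements are for sufficiently large $d$. Constants in $\lesssim$ and $\asymp$ may depend on $s,\gamma,\kappa$ and other quantities declared fixed, but not on $d$.

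\section{Approximation Results}\label{sec:approx}

For an admissible pair, define
\[
\eps_{k,r}=q^{r/2}d^{-(k+s)/2}.
\]
Let $\K_L$ be the convex hull of all functions $\eps_{k,r}g$, where $(k,r)$ is admissible, $k\le L$, and $g$ is a $(k,r)$-product.

\begin{theorem}[The unit ball in high dimension]\label{thm:structure}
Fix $s,L\in\mathbb N_0$. There are $c,C>0$ such that, for all large $d$ and all $2\le q\le d$,
\[
c\,\K_L\subseteq\Pi_{\le L}\B_p\subseteq C\,\K_L,
\qquad
\sup_{f\in\B_p}\|\Pi_{>L}f\|\le C\,d^{-s/2}(q/d)^{(L+1)/2}.
\]
\end{theorem}

For bounded $q$, the number of factors affects only the constants, and the low-degree part of $\B_p$ is equivalent to that of the RKHS ball. For $q=d^\gamma$, a ridge harmonic of degree $k$ may have $q^{(k-1)/2}$ times the amplitude allowed to an unstructured one. Products with $1<r<k$ fill the range in between. The theorem also gives the exact order of approximation by fixed features.

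\begin{corollary}[Linear approximation]\label{cor:width}
Let $\kappa>0$ be a fixed noninteger, let $\ell$ be the least active degree above $\kappa$, and let $2\le q\le d$. With $W$ ranging over subspaces of $L^2(\tau)$ of dimension at most $d^\kappa$,
\[
\inf_W\sup_{f\in\B_p}\operatorname{dist}(f,W)\asymp d^{-s/2}(q/d)^{\ell/2}.
\]
\end{corollary}

\section{Generalization Analysis}\label{sec:gen}

All three risks are expressed through one function,
\[
\Psi(k,r,b)=\min\Big\{\eps_{k,r}^2,\ \ \eps_{k,r}\sqrt{d^b/n},\ \ d^k/n\Big\}.
\]
The first term is the cost of ignoring the $(k,r)$-products, and the last is the cost of estimating all of $\Y_k$. The middle term is the cost of estimating their convex hull when one product counts as $d^b$ parameters. With maxima over admissible pairs and active degrees, set
\begin{align*}
\Rs&=\max_{k,r}\Psi(k,r,k-r+1), &
\Rc&=\max\Big\{\Rs,\ \max_k\Psi(k,k,k/2)\Big\},\\
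\Rl&=\max_k\Psi(k,k,k), &
\Rc^+&=\max\Big\{\Rs,\ \max_k\Psi(k,k,\lceil k/2\rceil)\Big\}.
\end{align*}
We always have $\Rc\le\Rc^+\le d^{1/4}\Rc$. For ReLU ($s=1$), the only odd active degree is $1$, and so $\Rc^+=\Rc$.

\subsection{Upper Bounds for the Generalization Error}

For $h\in\Y_k$ and an integer $0\le a\le k/2$, let $\|h\|_{(a)}$ be the operator norm of $A_h$ unfolded into a $d^a\times d^{k-a}$ matrix. In particular, $\|h\|_{(0)}=\|h\|$. By \eqref{eq:zonal},
\[
\tilde f_k=\frac{\sqrt{N_k}}{n}\sum_{i=1}^ny_iZ_{k,x_i}
\]
is an unbiased estimate of $\Pi_kf_\rho$. For each $k$ with $d^k\le n^2$, solve the semidefinite program
\begin{equation}\label{eq:sdp}
\hat f_k=\operatorname*{argmin}_{h\in\Y_k}\Big\{\|h\|:\ \|h-\tilde f_k\|_{(a)}\le(\log d)^3\sqrt{d^{k-a}/n}\ \text{ for all }0\le a\le k/2\Big\}.
\end{equation}
Let $\hat f_{\mathrm{sdp}}$ be the projection of $\sum_k\hat f_k$ onto the unit ball of $L^2(\tau)$. This estimator uses neither $p$ nor $s$. Its tensors have at most $n^2$ entries, so \eqref{eq:sdp} can be solved to exponential accuracy in polynomial time.

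\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:scale} and~\ref{as:data}:
\begin{enumerate}
\item Some estimator has $\risk(\hat f)\lesssim(\log d)\,\Rs$.
\item Some linear estimator has $\risk(\hat f)\lesssim\Rl$.
\item $\risk(\hat f_{\mathrm{sdp}})\lesssim(\log d)^6\,\Rc^+$.
\end{enumerate}
\end{theorem}

\subsection{Minimax Lower Bounds}

Each upper bound has an unconditional counterpart.

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:scale} and~\ref{as:data}:
\begin{enumerate}
\item Every estimator has $\risk(\hat f)\gtrsim\Rs$.
\item Every linear estimator has $\risk(\hat f)\gtrsim\Rl$.
\item Every estimator of degree $D=d^{o(1)}$ has $\risk(\hat f)\ge d^{-o(1)}\Rc$.
\end{enumerate}
\end{theorem}

Evaluating the maxima gives Table~\ref{tab:rates}.

\begin{corollary}[The three regimes]\label{cor:phase}
Each $\mathsf R\in\{\Rs,\Rl,\Rc,\Rc^+\}$ satisfies $d^{-s-3}n^{-\beta}\le\mathsf R\le d\,n^{-\beta}$, where
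\[
\beta_{\mathrm{stat}}=\frac12,\qquad
\beta_{\mathrm{lin}}=\frac{1-\gamma}{2-\gamma},\qquad
\beta_{\mathrm{comp}}=\min\Big\{\frac12,\frac{2-2\gamma}{3-2\gamma}\Big\}.
\]
If $p>1$ is fixed, then $\Rl\asymp\Rs$. If $\gamma<1/2$ and $\kappa\ge\kappa_0(s,\gamma)$, then $\Rc^+=\Rs$, so $\hat f_{\mathrm{sdp}}$ is minimax optimal up to logarithms.
\end{corollary}

The threshold has a simple origin. Two more factors in a product increase its permitted amplitude by $q$. They also allow one more index to be moved across an unfolding, which lowers the noise level by $\sqrt d$. The second effect compensates for the first exactly when $q\le\sqrt d$.

To go beyond low-degree estimators, we use the usual hardness conjecture for tensor PCA. See \citet{HSS}, \citet{KWB} and \citet{BB} for the evidence.

\begin{assumption}[Tensor PCA]\label{as:pca}
Fix any $k\ge3$ and $\eta>0$. Let $W\in(\R^d)^{\otimes k}$ have independent standard Gaussian entries, and let $w\sim\tau$ be independent of $W$. No sequence of polynomial-time tests distinguishes $W$ from $d^{k/4-\eta}w^{\otimes k}+W$ with both error probabilities tending to zero along an infinite set of dimensions.
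\end{assumption}

\begin{theorem}\label{thm:pca}
Suppose also that Assumption~\ref{as:pca} holds. Fix $\eta>0$ and an active degree $k$ with $3\le k<\kappa$. Every polynomial-time estimator satisfies
\[
\risk(\hat f)\ge d^{-\eta}\,\Psi(k,k,k/2),
\]
even if the noise is restricted to be standard Gaussian and independent of $X$. In particular, if $\gamma>1/2$ and $\kappa\ge5$, then $\risk(\hat f)\ge d^{-s-3}n^{-(3-2\gamma)/4}$.
\end{theorem}

Since $(3-2\gamma)/4<1/2$ for $\gamma>1/2$, the minimax exponent is attainable in polynomial time if and only if $\gamma\le1/2$, under Assumption~\ref{as:pca}. The reduction gives a weaker exponent than Theorem~\ref{thm:lower}, whose proof uses binary labels.

\subsection{Norm Regularization on Individual Targets}

We now consider the estimator for which the spaces were designed,
\[
\hat f_\lambda\in\operatorname*{argmin}_{f\in\F_p}\Big\{\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|f\|_{\F_p}\Big\},\qquad\lambda>0.
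\]
For $\lambda=0$, let $\hat f_0$ be the minimum-norm interpolant of \citet{CMM}. The target need not belong to $\B_p$ here. Put
\[
R_n=d^{s/2}\sqrt{n/q},\qquad \mathcal E(R)=\min_{f\in R\B_p}\|f-f_\rho\|^2.
\]

\begin{theorem}\label{thm:path}
Let $|Y|\le1$ and $\kappa>\max\{1,s\gamma\}$, and fix $0<\eta<1$.
\begin{enumerate}
\item With probability tending to one, every label vector in $[-1,1]^n$ has an interpolant of $\F_p$ norm at most $d^\eta R_n$. On this event, $\|\hat f_\lambda-f_\rho\|^2\ge\mathcal E(d^\eta R_n)$ for all $\lambda\ge0$.
\item For $\lambda=d^{\eta/2}/R_n$, we have $\|\hat f_\lambda-f_\rho\|^2\le\mathcal E(d^{-\eta}R_n)+o_{\mathbb P}(1)$.
\end{enumerate}
\end{theorem}

The estimator thus learns what can be approximated with norm about $R_n$. By Theorem~\ref{thm:structure}, a $(k,r)$-product comes within reach when $R_n\eps_{k,r}\gg1$, that is, when $n\gg d^k/q^{r-1}$.

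\begin{corollary}\label{cor:stair}
In the setting of Theorem~\ref{thm:path}, suppose that an integer $\ell$ satisfies
\[
\gamma+\ell(1-\gamma)<\kappa<\gamma+(\ell+1)(1-\gamma).
\]
Let $h=\sum_{k\in\I,\,k\le\ell}\Pi_kf_\rho$. For every target,
\[
\inf_{\lambda\ge0}\|\hat f_\lambda-f_\rho\|^2\ge\|f_\rho-h\|^2-o_{\mathbb P}(1).
\]
Equality holds up to $o_{\mathbb P}(1)$ if $f_\rho$ is a ridge function. If $\gamma=0$, it holds for every target.
\end{corollary}

For fixed $p$ the limiting error is therefore the same as for $p=2$. As $\gamma$ increases from $0$ to $1$, the sample size needed for an active degree $k$ of a ridge function falls continuously from $d^k$ to $d$.

\section{Conclusion and Discussion}\label{sec:conc}

In high dimension, the passage from the RKHS to the Barron space takes place as $1/(p-1)$ grows from a constant to $d$. Linear methods lose the minimax exponent at the start of this range, and the computational obstruction appears at $\sqrt d$. The lower bounds pass to the Barron ball by inclusion, and the linear and low-degree exponents tend to zero as $\gamma\to1$. We leave three problems open.

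\begin{itemize}
\item \textbf{Independent noise.} For $\gamma>1/2$ and Gaussian noise, the best polynomial-time exponent lies between $\frac{2-2\gamma}{3-2\gamma}$ and, conditionally, $\frac{3-2\gamma}{4}$. Its value is unknown.
\item \textbf{Gradient-based training.} Our efficient estimator is a semidefinite program. It is not known whether a network trained by gradient descent attains the same risk.
\item \textbf{Other distributions.} The proofs use the uniform measure for both inputs and parameters. For anisotropic data, $d$ may have to be replaced by an effective dimension.
\end{itemize}

\appendix

\section{Symbol Table}\label{app:symbols}

\begin{center}
\begin{tabular}{ll}
\hline
Symbol & Meaning\\
\hline
$q,\ \gamma,\ \kappa$ & $q=p/(p-1)=d^{\gamma+o(1)}$ and $n=\lceil d^\kappa\rceil$\\
$T,\ \mu_k,\ \I$ & Integral operator, its multipliers, and the active degrees\\
$\B_p,\ \K_L$ & Unit ball of $\F_p$, and convex hull of scaled products\\
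$\Y_k,\ N_k,\ \Pi_k$ & Harmonics of degree $k$, their dimension and projection\\
$Z_{k,w},\ A_h$ & Unit zonal harmonic, and tensor of the harmonic $h$\\
$\eps_{k,r}$ & Amplitude $q^{r/2}d^{-(k+s)/2}$ of a $(k,r)$-product\\
$\|h\|_{(a)}$ & Operator norm of the $d^a\times d^{k-a}$ unfolding of $A_h$\\
$\risk(\hat f),\ \mathcal E(R)$ & Risk over $\B_p$, and approximation error by $R\B_p$\\
\hline
\end{tabular}
\end{center}

\section{Proofs in Section~\ref{sec:approx}}\label{app:approx}

We first record three elementary estimates.

\paragraph{Multipliers} Let $H_k$ be the orthonormal Hermite polynomials, and let $\xi\sim\mathcal N(0,1)$. The $k$th orthonormal polynomial of $\sqrt d\,X_1$ is $\sqrt{N_k}P_k(t/\sqrt d)$, and the moments of $\sqrt d\,X_1$ converge to those of $\xi$. Hence
\[
d^{s/2}\sqrt{N_k}\,\mu_k\longrightarrow\E[\sigma_s(\xi)H_k(\xi)].
\]
Integration by parts shows that the limit is positive for $k\le s$, and is a nonzero multiple of $H_{k-s-1}(0)$ for $k>s$. It is therefore nonzero for $k\in\I$. Together with Parseval's identity, this gives
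\begin{equation}\label{eq:mult}
|\mu_k|\asymp d^{-(k+s)/2}\quad(k\in\I\text{ fixed}),\qquad
\sum_k\mu_k^2N_k=\E\sigma_s(X_1)^2\lesssim d^{-s}.
\end{equation}

\paragraph{Hypercontractivity} If $h$ is positively homogeneous of degree $k$, then
\begin{equation}\label{eq:polar}
\|h(G)\|_r=\big\||G|^k\big\|_r\,\|h\|_r,\qquad
\big\||G|^k\big\|_r\asymp d^{k/2}\quad\text{for }2\le r\le d.
\end{equation}
The first identity and Gaussian hypercontractivity give
\begin{equation}\label{eq:hyper}
\|h\|_r\le r^{k/2}\|h\|\qquad(h\in\Y_k,\ r\ge2).
\end{equation}

\paragraph{Gegenbauer polynomials} Averaging the harmonic $(x_1+ix_2)^j$ over the rotations that fix $e_1$ gives $P_j(X_1)=\E[(X_1+iX_2)^j\mid X_1]$. Also $|X_1+iX_2|\le1$, and $\|X_1\|_u\le\sqrt{u/d}$ for $u\ge2$. For fixed $k\ge1$ it follows that
\begin{equation}\label{eq:geg}
\sup_{j\ge k}\|P_j(X_1)\|_r\le\big\||X_1+iX_2|^k\big\|_r\le C_k(r/d)^{k/2}\qquad(r\ge2).
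\end{equation}

The main external input is the following result. For a tensor $A$ of order $j$ and a partition $J$ of $\{1,\dots,j\}$, let $\|A\|_J$ be the supremum of $\ip{A}{\bigotimes_{B\in J}v_B}$ over unit tensors $v_B$ on the index groups $B$.

\begin{lemma}[\citealp{Latala}; {\citealp[Theorem~1.3]{AW}}]\label{lem:latala}
If $Q$ is a polynomial of degree $k$ on $\R^d$ and $q\ge2$, then
\[
\|Q(G)-\E Q(G)\|_q\asymp\sum_{j=1}^k\sum_J q^{|J|/2}\,\|\E\nabla^jQ(G)\|_J,
\]
where $J$ runs over the partitions of $\{1,\dots,j\}$. The constants depend only on $k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $h\in\Y_k$ with $k\ge1$, extended homogeneously to $\R^d$. Its derivatives of order $j<k$ are homogeneous harmonic polynomials of positive degree, so they have Gaussian mean zero. Its $k$th derivative is $k!\,\nu_kA_h$. Lemma~\ref{lem:latala}, \eqref{eq:polar}, \eqref{eq:product} and the symmetry of $A_h$ give
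\begin{equation}\label{eq:lq}
\|h\|_q\asymp\max_r\ q^{r/2}\sup\{\ip hg:\ g\text{ is a }(k,r)\text{-product}\}.
\end{equation}
This is trivial for $k=0$.

Now let $h=\sum_{k\le L}h_k$ with $h_k\in\Y_k$. The Poisson integral $\sum_kt^kh_k$ has $L^q$ norm at most $\|h\|_q$ for $0\le t\le1$. Solving for the $h_k$ from $L+1$ fixed values of $t$ shows that $\|h\|_q\asymp\max_k\|h_k\|_q$. The support function of $\Pi_{\le L}\B_p$ at $h$ is therefore
\[
\sup_{\|a\|_p\le1}\ip{Ta}{h}=\|Th\|_q\asymp\max_{k\le L}|\mu_k|\,\|h_k\|_q.
\]
By \eqref{eq:mult} and \eqref{eq:lq}, this is comparable to the support function of $\K_L$. Both sets are compact and convex, which proves the inclusions.

For the remainder, let $\|a\|_p\le1$. The dual form of \eqref{eq:hyper} is $\|\Pi_ka\|\le q^{k/2}$. Hence $\|\Pi_kTa\|^2\lesssim d^{-s}(q/d)^k$ for $L<k<2L+2$. For the remaining degrees, H\"older's inequality on $\tau\otimes\tau$, \eqref{eq:geg} and \eqref{eq:mult} give
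\[
\sum_{k\ge2L+2}\|\Pi_kTa\|^2
=\sum_{k\ge2L+2}\mu_k^2N_k\iint a(\theta)a(\theta')P_k(\theta\cdot\theta')\,\mathrm d\tau\,\mathrm d\tau
\lesssim d^{-s}(q/d)^{L+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
The active harmonics of degree below $\ell$ span a space of dimension $O(d^{\lfloor\kappa\rfloor})$. The remainder bound with $L=\ell-1$ gives the upper estimate. Conversely, $\Pi_\ell\B_p$ contains $c\,\eps_{\ell,\ell}Z_{\ell,w}$ for every $w$. By \eqref{eq:zonal}, the squared norm of the projection of $Z_{\ell,w}$ onto $\Pi_\ell W$ has mean at most $d^\kappa/N_\ell=o(1)$ for $w\sim\tau$. This gives the lower estimate.
\end{proof}

\section{Proofs in Section~\ref{sec:gen}}\label{app:gen}

Throughout this appendix, fix an integer $L$ with $(1-\gamma)(L+1)>2\kappa$. By Theorem~\ref{thm:structure},
\begin{equation}\label{eq:tail}
\|\Pi_{>L}f\|\le d^{-s/2}/n\qquad(f\in\B_p).
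\end{equation}
For $k>L$ we have $\eps_{k,r}^2\le d^{-s}/n$, while the degree-zero term in each rate equals $\min\{d^{-s},1/n\}\ge d^{-s}/n$. So only degrees $k\le L$ matter in the maxima, and errors of order $d^{-s}/n$ can be ignored. We call a quantity \emph{negligible} if it is $O(d^{-A})$ for every fixed $A$.

\subsection*{Proof of Theorem~\ref{thm:upper}}

Parts 1 and 3 select the element of least norm in a confidence set, a principle familiar from soft thresholding \citep{Donoho}.

\begin{lemma}\label{lem:minnorm}
Fix $k$. Let $f\in\B_p$, and let $\mathcal C\subset\Y_k$ be a closed convex set containing $\Pi_kf$. Suppose that, for some $M\ge1$, the diameter of $\mathcal C$ is at most $M\sqrt{d^k/n}$ and
\[
\ip{h-h'}{g}\le M\sqrt{d^{b_r}/n}
\]
for all $h,h'\in\mathcal C$, all $r$, and all $(k,r)$-products $g$. Let $\hat h$ be the element of least norm in $\mathcal C$. If $k\in\I$, then $\|\hat h-\Pi_kf\|^2\lesssim M^2\max_r\Psi(k,r,b_r)$. Otherwise $\hat h=\Pi_kf=0$.
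\end{lemma}

\begin{proof}
The last claim is immediate. Put $\Delta=\Pi_kf-\hat h$. Optimality gives $\ip{\hat h}{\Delta}\ge0$. By Theorem~\ref{thm:structure}, for some $r$ and some $(k,r)$-product $g$,
\[
\|\Delta\|^2\le\ip{\Pi_kf}{\Delta}\le C\eps_{k,r}\ip g\Delta.
\]
Using $\ip g\Delta\le\|\Delta\|$ gives the first term of $\Psi(k,r,b_r)$. The hypothesis on products gives the second, and the diameter gives the third.
\end{proof}

\begin{lemma}\label{lem:split}
Any $r$ positive integers with sum $k$ have a subfamily whose sum $a$ satisfies $\min\{r-1,\lfloor k/2\rfloor\}\le a\le k/2$.
\end{lemma}

\begin{proof}
Split the integers into a light group of $r_1$ members with sum $a$ and a heavy group of $r_2$ members with sum $a+e$, where $e\ge0$ is minimal. If $e\le1$, then $a=\lfloor k/2\rfloor$. If $r_2=1$, then $a\ge r-1$.

Otherwise, let $u$ be the smallest heavy member. Then $u\ge e\ge2$, since moving a member smaller than $e$ would improve the split. The light group has at most $u-2$ ones, since exchanging $u-1$ ones for $u$ would also improve it. Hence $r_1\le(a+u-2)/2$. Moreover $a+u\ge a+e\ge2u+2(r_2-2)$, so $r_2\le(a-u)/2+2$. Adding the two bounds gives $r\le a+1$.
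\end{proof}

\paragraph{Part 1} Let $(k,r)$ be admissible with $k\le L$, and put $b_r=\min\{k,k-r+1\}$. A $(k,r)$-product is a $1$-Lipschitz function of each of $r$ unit vectors of dimension at most $d^{b_r}$. So the products have a $1/n$-net of logarithmic size $O(d^{b_r}\log d)$.

For $g$ in this net, $Yg(X)$ has bounded variance and mean $\ip{f_\rho}{g}\in[-1,1]$. For any $u\ge1$, the median of means estimates this mean within $C\sqrt{u/n}$ with probability at least $1-e^{-u}$ \citep[Theorem~2]{LM}. When $u\gtrsim n$, the estimate zero does so. By a union bound, outside an event of probability $d^{-s}/n$, all these estimates have error at most $C\sqrt{d^{b_r}\log d/n}$.

Let $\mathcal C$ consist of the $h\in\Y_k$ with $\|h\|\le1$ whose inner products with all net points agree with the estimates within these tolerances. Lemma~\ref{lem:minnorm} applies with $M\asymp\sqrt{\log d}$. Sum the least-norm elements over active $k\le L$, using zero if $\mathcal C$ is empty, and project onto the unit ball of $L^2(\tau)$. The projection does not increase the error, and it bounds the loss by $4$ on the exceptional event. With \eqref{eq:tail}, this proves Part~1.

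\paragraph{Part 2} We have $\E\|\tilde f_k-\Pi_kf_\rho\|^2\lesssim d^k/n$ and $\|\Pi_kf_\rho\|^2\lesssim\eps_{k,k}^2$. Sum $\tilde f_k$ over the active $k\le L$ with $d^k/n\le\eps_{k,k}^2$. Since $\Psi(k,k,k)=\min\{\eps_{k,k}^2,d^k/n\}$, the claim follows from \eqref{eq:tail}.

\paragraph{Part 3} We use the matrix Bernstein inequality \citep[Theorem~1.6]{Tropp}. Let $S_i$ be independent centered $d_1\times d_2$ matrices of operator norm at most $B$. If $\sum\E S_iS_i^\top$ and $\sum\E S_i^\top S_i$ have operator norm at most $v$, then
\begin{equation}\label{eq:bern}
\mathbb P\Big(\Big\|\sum S_i\Big\|_{\mathrm{op}}\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2}{2v+2Bt/3}\Big).
\end{equation}

Fix $k$ with $d^k\le n^2$, and $a\le k/2$. Let $M_x$ be the $d^a\times d^{k-a}$ unfolding of the tensor of $\sqrt{N_k}Z_{k,x}$. Its Frobenius norm is $\sqrt{N_k}$. By \eqref{eq:zonal}, $\E\ip{M_X}{A}^2\le\|A\|_F^2$ for every matrix $A$. Taking $A=ue_j^\top$ for a unit vector $u$ and summing over $j$ gives $\|\E M_XM_X^\top\|_{\mathrm{op}}\le d^{k-a}$. In the same way, $\|\E M_X^\top M_X\|_{\mathrm{op}}\le d^a$.

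Replace $y_i$ by $y_i\mathbf 1_{|y_i|\le\log d}$. This changes the sample with negligible probability, and it changes $\E[YM_X]$ by a negligible amount. Apply \eqref{eq:bern} to the centered versions of $y_iM_{x_i}/n$. Here $v\lesssim d^{k-a}/n$ and, since $d^a\le n$,
\[
B\lesssim(\log d)\,d^{k/2}/n\le(\log d)\sqrt{d^{k-a}/n}.
\]
It follows that $\Pi_kf_\rho$ is feasible for \eqref{eq:sdp} except with negligible probability.

Let $h,h'$ be feasible. The constraint with $a=0$ gives $\|h-h'\|\le2(\log d)^3\sqrt{d^k/n}$. Given a $(k,r)$-product $g$ with $k\ge1$, divide its factors into two groups by Lemma~\ref{lem:split}. By \eqref{eq:product} and the symmetry of the tensors,
\[
\ip{h-h'}{g}\le\|h-h'\|_{(a)}\le2(\log d)^3\sqrt{d^{b_r}/n},
\qquad b_r=\max\{k-r+1,\lceil k/2\rceil\}.
\]
As $\Psi$ increases with $r$, we have $\Psi(k,r,b_r)\le\Rc^+$ for active $k$. Lemma~\ref{lem:minnorm} bounds the error in each estimated degree by $C(\log d)^6\Rc^+$.

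Finally, let $\ell$ be the least active degree with $d^\ell>n^2$. By Theorem~\ref{thm:structure}, the omitted degrees contribute $O(\eps_{\ell,\ell}^2)$. Since $\eps_{\ell,\ell}\le1\le d^{\ell/2}/n$, we have $\eps_{\ell,\ell}^2=\Psi(\ell,\ell,\ell/2)\le\Rc^+$. The final projection handles the exceptional event as in Part~1.\qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part 1} Fix an admissible $(k,r)$ with $1\le k\le L$, and write $\eps=\eps_{k,r}$. Choose $k$ disjoint groups of $d'=\lfloor d/k\rfloor$ coordinates. A monomial with one variable from each group is harmonic, and distinct such monomials are orthogonal.

For $1\le m\le(d')^{r-1}$, choose $m$ monomials in the first $r-1$ groups and multiply each by all monomials in the other groups. After normalization this gives $M=m(d')^{k-r+1}$ orthonormal harmonics $\varphi_j$. Any $h$ in their span is a sum of $m$ orthogonal pieces. Each piece is a $(k,r)$-product multiplied by $\sqrt{k!}$ times the norm of the piece. Hence $h\in\sqrt{k!\,m}\,\|h\|\eps^{-1}\K_L$.

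Put $\delta^2=\min\{c\eps^2/(mM),1/(8n)\}$ with $c$ small. By Theorem~\ref{thm:structure}, for each $z\in\{\pm1\}^M$ there is $f_z\in\B_p$ with $\Pi_{\le L}f_z=\delta\sum_jz_j\varphi_j$. Add standard Gaussian noise. If $z$ and $z'$ differ in one coordinate, then by \eqref{eq:tail} the Kullback--Leibler divergence between the two samples is
\[
\frac n2\|f_z-f_{z'}\|^2\le2n\delta^2+\frac2n\le\frac12.
\]
By Assouad's lemma \citep[Theorem~2.12]{Tsybakov}, for some $z$ the signs of $\ip{\hat f}{\varphi_j}$ are wrong in at least $M/4$ coordinates on average. Thus
\[
\risk(\hat f)\gtrsim M\delta^2\asymp\min\{\eps^2/m,\ md^{k-r+1}/n\}.
\]
Choosing the permitted $m$ nearest to $\eps\sqrt{n/d^{k-r+1}}$ gives $\risk(\hat f)\gtrsim\Psi(k,r,k-r+1)$. For $k=0$, use the same argument with $m=M=1$ and $\varphi_1=1$.

\paragraph{Parts 2 and 3} The degree-zero terms are covered by Part~1. Fix an active $k$ with $1\le k\le L$, and put $\eps=c\,\eps_{k,k}$ with $c$ small. Theorem~\ref{thm:structure} gives $f\in\B_p$ with $\Pi_{\le L}f=\eps Z_{k,e_1}$. Average $f$ over the rotations that fix $e_1$, and then rotate $e_1$ to $w$. This gives zonal functions with
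\begin{equation}\label{eq:fw}
f_w\in\B_p,\qquad\Pi_{\le L}f_w=\eps Z_{k,w}\qquad(w\in\mathbb S^{d-1}).
\end{equation}
Let $\zeta_w=f_w/\|f_w\|$. For $w\sim\tau$ we have $\E_w\zeta_w=0$. The kernel $K=\ip{\zeta_w}{\zeta_{w'}}$ is a convex combination of the $P_j(w\cdot w')$ with $j\ge k$. For independent $w,w'\sim\tau$, \eqref{eq:geg} gives
\begin{equation}\label{eq:omega}
\|K\|_{D+1}\le\omega:=C_k\big((D+1)/d\big)^{k/2}\le1.
\end{equation}

Let $m\ge1$ and $\delta>0$ satisfy $m\delta\le\eps/2$. Draw $w_1,\dots,w_m$ independently from $\tau$, and set
\[
f=\delta\sum_{j=1}^m\zeta_{w_j},\qquad f^0=f-\delta\zeta_{w_1}.
\]
Both functions lie in $\frac12\B_p$, so they are regression functions of labels in $\{\pm1\}$. Let $\hat f$ have degree $D$ and risk $\risk\le m\delta^2/4$. We have $\E\|f\|^2=m\delta^2$ and $\E\ip{f^0}{\zeta_{w_1}}=0$. For data generated from $f$, symmetry in $w_1,\dots,w_m$ gives
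\begin{equation}\label{eq:corr}
\E\ip{\hat f-f^0}{\zeta_{w_1}}=\frac{\E\ip{\hat f}{f}}{m\delta}
\ge\frac{m\delta^2-\sqrt{\risk\,m\delta^2}}{m\delta}\ge\frac\delta2.
\end{equation}

To bound the same quantity from above, condition on $w_2,\dots,w_m$. Put $v_i=(1-f^0(x_i)^2)^{-1/2}\le\sqrt2$ and $\chi_i=v_i(y_i-f^0(x_i))$. On binary labels we can expand
\[
\hat f-f^0=\sum_{|S|\le D}F_S(x_1,\dots,x_n)\prod_{i\in S}\chi_i.
\]
For data generated from $f^0$, the products $\prod_{i\in S}\chi_i$ are orthonormal given the inputs. Hence $\sum_S\E\|F_S\|^2\le\risk$. For data generated from $f$, the $\chi_i$ are conditionally independent with means $\delta v_i\zeta_{w_1}(x_i)$. The conditional value of the left side of \eqref{eq:corr} is therefore
\[
\sum_{|S|\le D}\E_x\Big[\prod_{i\in S}(\delta v_i)\Big\langle F_S,\ \E_w\Big[\zeta_w\prod_{i\in S}\zeta_w(x_i)\Big]\Big\rangle\Big].
\]
The function $\E_w[\zeta_w\prod_{i\in S}\zeta_w(x_i)]$ has mean squared norm $\E K^{|S|+1}$. By the Cauchy--Schwarz inequality and \eqref{eq:omega}, the display is at most $\sqrt{\risk\,\Gamma}$, where
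\[
\Gamma=\omega\sum_{j=0}^D\frac{(2n\delta^2\omega)^j}{j!}.
\]
Comparing with \eqref{eq:corr}, we conclude that every estimator of degree $D$ satisfies
\begin{equation}\label{eq:master}
\risk(\hat f)\ge\frac{\delta^2}{4}\min\{m,1/\Gamma\}\qquad\text{whenever }m\delta\le\eps/2.
\end{equation}

For Part~2, take $D=m=1$ and $\delta^2=\min\{\eps^2/4,1/(2n\omega^2)\}$. Then $\Gamma\le2$, and \eqref{eq:master} gives $\risk(\hat f)\gtrsim\Psi(k,k,k)$.

For Part~3, take $\delta^2=\min\{\eps^2/4,1/(2n\omega)\}$ and $m=\lfloor\eps/(2\delta)\rfloor$. Then $\Gamma\le e\omega$, and
\[
\risk(\hat f)\gtrsim\min\Big\{\eps\delta,\frac{\delta^2}{\omega}\Big\}
\gtrsim\min\Big\{\eps^2,\frac{\eps}{\sqrt{n\omega}},\frac1{n\omega^2}\Big\}
\gtrsim(D+1)^{-k}\,\Psi(k,k,k/2).
\]
Together with Part~1, this proves the theorem.\qed

\subsection*{Proof of Corollary~\ref{cor:phase}}

The middle term of $\Psi(k,r,k-r+1)$ is at most $\sqrt{d/n}$, which bounds $\Rs$ from above. For $k\le L$ we also have
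\begin{align*}
\Psi(k,k,k)&\le d^{o(1)}\min\{d^{-k(1-\gamma)},\ d^k/n\},\\
\Psi(k,k,\lceil k/2\rceil)&\le d^{o(1)}\min\{d^{-k(1-\gamma)},\ d^{1/4+k(2\gamma-1)/4}n^{-1/2}\}.
\end{align*}
In the first line, take the geometric mean with weight $\frac{1-\gamma}{2-\gamma}$ on the second entry. In the second line, use the second entry if $\gamma\le1/2$, and otherwise give it weight $\frac{4-4\gamma}{3-2\gamma}$. This proves the upper bounds.

Every interval $(t,t+2]$ with $t\ge0$ contains an active degree $k$. Use the term $\Psi(k,1,k)$ with $t=\kappa/2$, the term $\Psi(k,k,k)$ with $t=\kappa/(2-\gamma)$, and the term $\Psi(k,k,k/2)$ with $t=2\kappa/(3-2\gamma)$. In each case the minimum defining $\Psi$ is its first entry. It is at least $d^{-s-2-o(1)}n^{-\beta}$ with $\beta=\frac12$, $\frac{1-\gamma}{2-\gamma}$ and $\frac{2-2\gamma}{3-2\gamma}$, respectively. Since $\Rc\ge\Rs$, the lower bounds follow.

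For fixed $p$ and $1\le k\le L$, we have $\Psi(k,k,k)\le q^{k-1}\Psi(k,1,k)$. Hence $\Rs\le\Rl\lesssim\Rs$.

Finally, let $\gamma<1/2$. If $k\le\kappa/2-s-3$, then $d^k/n\le d^{-s-3}n^{-1/2}\le\Rs$. For larger $k$, the middle term of $\Psi(k,k,\lceil k/2\rceil)$ is at most $d^{1/4}(q/\sqrt d)^{k/2}n^{-1/2}$. This is below $d^{-s-3}n^{-1/2}$ once $\kappa$ is large in terms of $s$ and $\gamma$.\qed

\subsection*{Proof of Theorem~\ref{thm:pca}}

It suffices to prove the bound with $d^{-6\eta}$ in place of $d^{-\eta}$, for $0<\eta<1/6$. Suppose that it fails along an infinite set of dimensions. Note that $k\le L$. With $\eps$ as in \eqref{eq:fw}, put
\[
\Lambda=\frac{\sqrt{N_k}}{\sqrt2\,\nu_k}\,d^{k/4-\eta},\qquad
\delta=\min\Big\{\eps,\frac{\Lambda}{\sqrt{2n}}\Big\},\qquad
m=\Big\lfloor\min\Big\{\frac\eps\delta,\ d^{k/2-3\eta}\Big\}\Big\rfloor\ge1.
\]
Then $m\delta^2\gtrsim d^{-5\eta}\Psi(k,k,k/2)$, so the estimator has risk $O(d^{-\eta}m\delta^2)$ under Gaussian noise. We construct a test that contradicts Assumption~\ref{as:pca}.

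\paragraph{Step 1: Simulating a sample} Given the input tensor $A$, draw a standard Gaussian tensor $W'$ and form $(A\pm W')/\sqrt2$, as in the Gaussian cloning of \citet{BBH}. Project both onto the symmetric traceless tensors to obtain $U_1,U_2\in\Y_k$. Under the null hypothesis these are independent standard Gaussian elements $W_1,W_2$ of $\Y_k$. Under the alternative, with hidden direction $w_1$, they are $\Lambda Z_{k,w_1}+W_1$ and $\Lambda Z_{k,w_1}+W_2$.

Draw $w_2,\dots,w_m$ and $x_1,\dots,x_n$ from $\tau$. Let $\Phi:\Y_k\to\R^n$ be evaluation at the $x_i$. The operator $\Phi^*\Phi$ is a sum of $n$ independent positive operators with norm $N_k$ and mean $\mathrm{Id}$. Since $k<\kappa$, \eqref{eq:bern} gives $\|\Phi\|_{\mathrm{op}}^2\le2n$ with probability tending to one. If this fails, answer arbitrarily. Otherwise set
\[
y=\frac\delta\Lambda\,\Phi\Big(U_1+\Lambda\sum_{j=2}^mZ_{k,w_j}\Big)+\xi,
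\qquad \xi\sim\mathcal N\Big(0,\ \mathrm{Id}-\frac{\delta^2}{\Lambda^2}\Phi\Phi^*\Big).
\]
Under the alternative, these labels are the values of $g=\delta\sum_{j\le m}Z_{k,w_j}$ plus independent standard Gaussian noise.

The function $f=(\delta/\eps)\sum_jf_{w_j}$ belongs to $\B_p$ and has $\Pi_kf=g$. By \eqref{eq:tail}, $\|f-g\|\le1/n$. By Pinsker's inequality, given $w_1,\dots,w_m$, the simulated sample is within $o(1)$ in total variation of a sample from $f$. In analyzing the alternative we may thus assume that it is such a sample.

\paragraph{Step 2: The test} Run the estimator and clip its output to $[-1,1]$. By Monte Carlo integration with polynomially many points, compute $\hat g\in\Y_k$ that approximates the degree-$k$ component of this output with mean squared error at most $d^{-\eta}\delta^2$. Declare the alternative if $\ip{U_2}{\hat g}>\|\hat g\|\log d$. Under the null hypothesis $U_2$ is independent of $\hat g$, so this happens with probability $o(1)$.

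\paragraph{Step 3: Power} By \eqref{eq:zonal}, the Gram matrix of the $Z_{k,w_j}$ has mean squared Frobenius distance at most $m^2/N_k=o(1)$ from the identity. Let $E$ be the event that this matrix has operator norm at most $2$ and that $\|\hat g-g\|^2\le d^{-\eta/2}m\delta^2$. By Markov's inequality, $\mathbb P(E)\to1$. Symmetry in $w_1,\dots,w_m$ gives
\[
\E\big[\mathbf 1_E\ip{\hat g-g}{Z_{k,w_1}}^2\big]
=\frac1m\,\E\Big[\mathbf 1_E\sum_j\ip{\hat g-g}{Z_{k,w_j}}^2\Big]\le2d^{-\eta/2}\delta^2.
\]
Also $\ip{g}{Z_{k,w_1}}$ has mean $\delta$ and variance at most $\delta^2m/N_k$. With probability tending to one, therefore, $\ip{\hat g}{Z_{k,w_1}}\ge\delta/2$ and $\|\hat g\|\le2\sqrt m\,\delta$. Then
\[
\frac{\ip{U_2}{\hat g}}{\|\hat g\|}\ge\frac{\Lambda}{4\sqrt m}+\frac{\ip{W_2}{\hat g}}{\|\hat g\|}.
\]
The first term is $\gtrsim d^{\eta/2}$, and the second is standard Gaussian. The test succeeds, which is a contradiction.

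For the last assertion, take an active $k\in[\kappa-2,\kappa)$. Up to factors $d^{o(1)}$, the three entries of $\Psi(k,k,k/2)$ are at least $d^{-s}n^{-(1-\gamma)}$, $d^{-(s+1)/2}n^{-(3-2\gamma)/4}$ and $d^{-2}$. It remains to note that $1-\gamma\le(3-2\gamma)/4$ when $\gamma\ge1/2$.\qed

\subsection*{Proofs of Theorem~\ref{thm:path} and Corollary~\ref{cor:stair}}

An interpolant of small norm limits the entire regularization path, as in \citet{POWSS}. To find one, we move a random neuron along a data-dependent direction, an idea used for the $\ell_1$ weight by \citet{BELM}. The additional point here is that a displacement of length about $\sqrt q$ costs only a constant in $L^p$.

\paragraph{Step 1: Interpolation} For $\alpha\in\R^n$, put $\phi_\alpha(z)=\sum_i\alpha_i\sigma_s(z\cdot x_i)$. The compact convex set $\{(f(x_i))_i:f\in\B_p\}$ has support function $\|\phi_\alpha\|_{L^q(\tau)}$, and the cube has support function $\|\alpha\|_1$. Put $\iota=\eta/2$. By \eqref{eq:polar}, it suffices to show that, with probability tending to one,
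\begin{equation}\label{eq:interp}
\|\phi_\alpha(G)\|_q\gtrsim d^{-\iota}\sqrt{q/n}\qquad\text{for all }\alpha\text{ with }\|\alpha\|_1=1.
\end{equation}

With probability tending to one, $|x_i\cdot x_j|\le\varrho:=d^{-1/2}\log d$ for all $i\ne j$. Fix such inputs, and fix an active $k\ge2$ large enough that $n\varrho^{k-1}\le1/4$. Choose signs $\beta_j$ with $\alpha_j\beta_j=|\alpha_j|$, and define
\[
u(z)=n^{-1/2}\sum_j\beta_jH_{k-1}(z\cdot x_j)\,x_j.
\]
The covariance matrix of the variables $H_{k-1}(G\cdot x_j)$ has entries $(x_i\cdot x_j)^{k-1}$ and operator norm at most $2$. Since $n\ge d$,
\[
\E|u(G)|^2\le2,\qquad\E(u(G)\cdot x_i)^2\le\frac2n\sum_j(x_i\cdot x_j)^2\le4\varrho^2.
\]
By Gaussian hypercontractivity and a union bound, the set
\[
E=\Big\{z:\ |u(z)|\le d^\iota,\ \ \max_i|u(z)\cdot x_i|\le d^{\iota-1/2}\Big\}
\]
has a complement of negligible Gaussian measure, uniformly in the signs.

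Let $G'$ be an independent copy of $G$, and put
\[
F(t)=\E\big[\mathbf 1_E(G)\,\phi_\alpha(G+G'+tu(G))\big]
=\E\big[\mathbf 1_E(G)\,\phi_\alpha(G+G')\,e^{tu(G)\cdot G'-t^2|u(G)|^2/2}\big].
\]
For $|t|\le t_0:=d^{-\iota}\sqrt q$, H\"older's inequality gives
\begin{equation}\label{eq:F0}
|F(t)|\le\|\phi_\alpha(G+G')\|_q\,e^{(p-1)q/2}\le e\,2^{s/2}\|\phi_\alpha(G)\|_q.
\end{equation}

On the other hand, let $\bar\sigma(v)=\E\sigma_s(v+\xi)$ with $\xi\sim\mathcal N(0,1)$. Integrating over $G'$ gives
\[
F(t)=\sum_i\alpha_i\,\E\big[\mathbf 1_E(G)\,\bar\sigma(G\cdot x_i+tu(G)\cdot x_i)\big].
\]
Each derivative of $\bar\sigma$ of order at least $s$ is bounded. Since $\gamma<1$, a large fixed integer $J$ therefore satisfies
\begin{equation}\label{eq:FJ}
t_0^J\sup_t|F^{(J)}(t)|\lesssim(q/d)^{J/2}\le1/(nd).
\end{equation}
Next, put $b=\E[\bar\sigma'(\xi)H_{k-1}(\xi)]$. Integration by parts and homogeneity give $b=2^{(s-k)/2}\sqrt k\,\E[\sigma_s(\xi)H_k(\xi)]$, which is nonzero because $k$ is active. Removing the indicator changes $F'(0)$ by a negligible amount and turns it into
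\[
b\,n^{-1/2}\sum_{i,j}\alpha_i\beta_j(x_i\cdot x_j)^k.
\]
The double sum is at least $1-n\varrho^k\ge3/4$. Hence $|F'(0)|\gtrsim n^{-1/2}$.

Taylor's formula and the equivalence of norms on polynomials of degree less than $J$ give
\[
t_0|F'(0)|\lesssim\sup_{|t|\le t_0}|F(t)|+t_0^J\sup_t|F^{(J)}(t)|.
\]
With \eqref{eq:F0} and \eqref{eq:FJ}, this proves \eqref{eq:interp}. Comparing $\hat f_\lambda$ with the resulting interpolant shows that $\|\hat f_\lambda\|_{\F_p}\le d^\eta R_n$ for all $\lambda\ge0$. This proves Part~1.

\paragraph{Step 2: Rademacher complexity} Let $\epsilon_i$ be independent signs, let $\xi_i$ be independent standard Gaussians, and let $r$ be the least even integer with $r\ge q$. The even moments of $\sqrt d\,X_1$ are at most the Gaussian ones. Duality, rotation invariance and Khintchine's inequality give
\[
\E\sup_{f\in\B_p}\Big|\frac1n\sum_i\epsilon_if(x_i)\Big|
\le\frac1n\Big\|\sum_i\epsilon_i\sigma_s(x_i\cdot e_1)\Big\|_r
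\le\frac{\sqrt r}{n\,d^{s/2}}\Big\|\sum_i\xi_i^{2s}\Big\|_{r/2}^{1/2}.
\]
For $s\ge1$ the $\ell_{2s}$ norm is $1$-Lipschitz, so Gaussian concentration bounds the last factor by $C(\sqrt n+q^{s/2})$. For $s=0$ that factor equals $\sqrt n$. Since $\kappa>s\gamma$, the complexity is $O(1/R_n)$.

\paragraph{Step 3: The upper bound} Take $\lambda=d^{\eta/2}/R_n$. Comparison with $f=0$ shows that $\hat f_\lambda\in\mathcal G:=\lambda^{-1}\B_p$. Let $\mathcal L$ and $\hat{\mathcal L}$ be the population and empirical squared losses. Let $\mathcal L_M$ and $\hat{\mathcal L}_M$ be their versions for the $2M$-Lipschitz loss $\min\{t^2,M|t|\}$, where $M=\log d$. Symmetrization, contraction and Step~2 give $\sup_{\mathcal G}|\mathcal L_M-\hat{\mathcal L}_M|=o_{\mathbb P}(1)$.

For $f\in\mathcal G$, write $f(X)-Y=U+V$ with $V=\Pi_{>L}f(X)$. By \eqref{eq:tail}, $\|V\|_2\le n^{-1/2}$. By \eqref{eq:hyper} and H\"older's inequality, the $L^4$ and $L^1$ norms are equivalent on polynomials of degree at most $L$. Hence $\|U\|_4\lesssim1+\|U\|_1\lesssim1+\mathcal L_M(f)$. Considering separately the cases $|U|\ge|V|$ and $|U|<|V|$ gives
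\begin{equation}\label{eq:untrunc}
\mathcal L(f)-\mathcal L_M(f)\le\E\big[(U+V)^2\mathbf 1_{|U+V|>M}\big]\le16\|U\|_4^4/M^2+4/n.
\end{equation}

Let $f^\circ\in\mathcal G$ attain $\mathcal E(d^{-\eta}R_n)$. Then $\mathcal L(f^\circ)\le\mathcal L(0)\le1$. Chebyshev's inequality for $U^2$ and Markov's inequality for $V^2$ show that $\hat{\mathcal L}(f^\circ)=\mathcal L(f^\circ)+o_{\mathbb P}(1)$. Also $\lambda\|f^\circ\|_{\F_p}\le d^{-\eta/2}$. Therefore
\[
\mathcal L_M(\hat f_\lambda)\le\hat{\mathcal L}(\hat f_\lambda)+o_{\mathbb P}(1)\le\mathcal L(f^\circ)+o_{\mathbb P}(1).
\]
By \eqref{eq:untrunc}, the same bound holds for $\mathcal L(\hat f_\lambda)$. Since $\mathcal L(f)-\mathcal L(f_\rho)=\|f-f_\rho\|^2$, Part~2 follows.\qed

\begin{proof}[Proof of Corollary~\ref{cor:stair}]
Take $\eta$ small. By Theorem~\ref{thm:structure}, every $f\in d^\eta R_n\B_p$ satisfies
\[
\|\Pi_{>\ell}f\|^2\lesssim d^{2\eta}(n/q)(q/d)^{\ell+1}=o(1).
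\]
Such an $f$ has no inactive components, so $\mathcal E(d^\eta R_n)\ge\|f_\rho-h\|^2-o(1)$.

If $f_\rho$ is a ridge function, each $\Pi_kf_\rho$ is a bounded multiple of a $(k,k)$-product. For any target and $k\ge1$, it is a bounded multiple of a $(k,1)$-product. In either of the two stated cases, therefore, $h\in d^{s/2+\ell(1-\gamma)/2+o(1)}\K_\ell$. Since $R_n=d^{s/2+(\kappa-\gamma)/2+o(1)}$, Theorem~\ref{thm:structure} provides $f\in d^{-\eta}R_n\B_p$ with $\Pi_{\le\ell}f=h$. Thus $\mathcal E(d^{-\eta}R_n)\le\|f_\rho-h\|^2+o(1)$. Both claims now follow from Theorem~\ref{thm:path}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Adamczak and Wolff(2015)]{AW}
R.~Adamczak and P.~Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probability Theory and Related Fields}, 162, 2015.

\bibitem[Bach(2017)]{Bach}
F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{Journal of Machine Learning Research}, 18, 2017.

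\bibitem[Brennan and Bresler(2020)]{BB}
M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret leakage. In \emph{COLT}, 2020.

\bibitem[Brennan et~al.(2018)]{BBH}
M.~Brennan, G.~Bresler, and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In \emph{COLT}, 2018.

\bibitem[Bubeck et~al.(2020)]{BELM}
S.~Bubeck, R.~Eldan, Y.~T. Lee, and D.~Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. In \emph{NeurIPS}, 2020.

\bibitem[Celentano et~al.(2021)]{CMM}
M.~Celentano, T.~Misiakiewicz, and A.~Montanari. Minimum complexity interpolation in random features models. arXiv:2103.15996, 2021.

\bibitem[Chen et~al.(2025)]{CLW}
H.~Chen, J.~Long, and L.~Wu. A duality framework for analyzing random feature and two-layer neural networks. \emph{Annals of Statistics}, 53, 2025.

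\bibitem[Dai and Xu(2013)]{DX}
F.~Dai and Y.~Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.

\bibitem[Damian et~al.(2024)]{DPLB}
A.~Damian, L.~Pillaud-Vivien, J.~D. Lee, and J.~Bruna. Computational-statistical gaps in Gaussian single-index models. In \emph{COLT}, 2024.

\bibitem[Donoho(1995)]{Donoho}
D.~L. Donoho. De-noising by soft-thresholding. \emph{IEEE Transactions on Information Theory}, 41, 1995.

\bibitem[Ghorbani et~al.(2021)]{GMMM}
B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Annals of Statistics}, 49, 2021.

\bibitem[He and Tian(2026)]{HT}
J.~He and Z.~Tian. Sharp Sobolev sandwich and approximation rates of Radon-domain $L^p$ ridge integral spaces for ReLU$^k$ networks. arXiv:2606.24795, 2026.

\bibitem[Hopkins et~al.(2015)]{HSS}
S.~B. Hopkins, J.~Shi, and D.~Steurer. Tensor principal component analysis via sum-of-squares proofs. In \emph{COLT}, 2015.

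\bibitem[Joshi et~al.(2025)]{JKMS}
N.~Joshi, H.~Koubbi, T.~Misiakiewicz, and N.~Srebro. Learning single-index models via harmonic decomposition. arXiv preprint, 2025.

\bibitem[Kunisky et~al.(2019)]{KWB}
D.~Kunisky, A.~S. Wein, and A.~S. Bandeira. Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

\bibitem[Lata{\l}a(2006)]{Latala}
R.~Lata{\l}a. Estimates of moments and tails of Gaussian chaoses. \emph{Annals of Probability}, 34, 2006.

\bibitem[Li et~al.(2026)]{LLS}
W.~Li, F.~Liu, and L.~Shi. Shallow ReLU$^s$ networks in $L^p$-type and Sobolev spaces: Approximation and path-norm controlled generalization. arXiv:2605.18468, 2026.

\bibitem[Liu et~al.(2024)]{LDC}
F.~Liu, L.~Dadi, and V.~Cevher. Learning with norm constrained, over-parameterized, two-layer neural networks. \emph{Journal of Machine Learning Research}, 25, 2024.

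\bibitem[Lugosi and Mendelson(2019)]{LM}
G.~Lugosi and S.~Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. \emph{Foundations of Computational Mathematics}, 19, 2019.

\bibitem[Montanari and Richard(2014)]{MR}
A.~Montanari and E.~Richard. A statistical model for tensor PCA. In \emph{NeurIPS}, 2014.

\bibitem[Parkinson et~al.(2024)]{POWSS}
S.~Parkinson, G.~Ongie, R.~Willett, O.~Shamir, and N.~Srebro. Depth separation in norm-bounded infinite-width neural networks. In \emph{COLT}, 2024.

\bibitem[Schramm and Wein(2022)]{SW}
T.~Schramm and A.~S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 50, 2022.

\bibitem[Tropp(2012)]{Tropp}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.

\bibitem[Tsybakov(2009)]{Tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

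\end{thebibliography}
\end{document}
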